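\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\title{Convergence of a Constrained Optimal Consensus Protocol:\\ A Short Proof by Time Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, the convergence of a protocol of Adibzadeh, Zamani, Suratgar and Menhaj is proved by taking time averages along one trajectory. The protocol couples projected primal-dual gradient dynamics with a linear consensus term. The proof needs no invariance principle, no analysis of switching times, no well-posedness theory and no second derivatives. The original convergence theorem is false as printed: the limit need not exist, and when it exists it solves a penalized problem. We prove convergence under a necessary and sufficient condition, and recover the original conclusion on every instance where it is true. Three closed-form examples show why the corrections are needed.
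\end{abstract}

\section{Introduction}\label{sec:intro}

In optimal consensus, the agents of a network try to agree on a point that minimizes the sum of their private costs. Adibzadeh, Zamani, Suratgar and Menhaj \cite{AZSM} proposed a protocol for this task under local inequality constraints. Each agent runs the primal-dual dynamics of \cite{AHU} on its own problem and is also attracted to its neighbors, so no multipliers are exchanged. The main result \cite[Theorem 1]{AZSM} asserts convergence to a solution of the local problems.

The projection that keeps the multipliers nonnegative makes the vector field discontinuous, and much of the work in existing proofs goes into this point. The paper \cite{AZSM} follows \cite{FP} in using an invariance principle for hybrid systems. The authors of \cite{CMC} showed that a hypothesis of that principle can fail for primal-dual dynamics. For strictly convex costs they gave another proof, which establishes existence, uniqueness, continuous dependence and invariance of limit sets, and then applies an invariance principle for Carath\'eodory systems. The recent treatment \cite{YLM} uses the same tools, while \cite{Goebel} works with maximal monotone mappings. Without strict convexity, \cite{HL} and \cite{HOBD} reduce the limiting motion to a linear equation, whose solutions must then be examined. The former uses flows of isometries and faces of convex sets. The latter uses an invariance principle and assumes strict complementarity. These are the closest results known to us.

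Here we use instead the fact behind the classical virial theorem: the derivative of a bounded quantity has time average zero. We apply it to a primal-dual product and to the Lagrangian, and find that the mean speed of a trajectory vanishes. One cluster point is therefore an equilibrium, and this forces convergence. The outcome compares with earlier work as follows.

\begin{enumerate}
\item[i)] The proof uses only calculus, convexity and compactness in $\R^{2N}$. The projection enters through the three pointwise relations \eqref{eq:proj}. For strictly convex costs, a shortened form of the argument gives the convergence result of \cite{CMC} (Remark \ref{rem:strict}).
\item[ii)] The data need only be convex and continuously differentiable. Strict convexity, strict complementarity and Lipschitz gradients are not assumed.
\item[iii)] Theorem 1 of \cite{AZSM} cannot be proved as printed, because it has counterexamples. We determine exactly when its conclusion holds, and prove it in all those cases.
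\end{enumerate}

Several ingredients are borrowed. The decrease of the distance to a saddle point goes back to \cite{AHU}, and its use to pass from one cluster point to convergence is standard; see \cite{CMC}. The description of the zero-dissipation set in Lemma \ref{lem:W} is a version of \cite[Proposition 4]{HOBD}. Primal-dual products occur in the Lyapunov functions of \cite{QL}, and the saddle function is differentiated along an unprojected flow in \cite[proof of Proposition 4.1]{CGC}.

Section \ref{sec:PF} sets up the problem and Section \ref{sec:MR} contains the convergence proof. The counterexamples are in Section \ref{sec:EX}, and Section \ref{sec:C} concludes.

\section{Problem Formulation}\label{sec:PF}

Let $\mathcal G$ be a connected undirected graph on $\{1,\dots,N\}$, with edge set $E$ and neighbor sets $\mathcal N_i$. (On a disconnected graph the components evolve independently.) Agent $i$ has a position $x_i\in\R$, a cost $f_i:\R\to\R$ and a constraint function $g_i:\R\to\R$. Write $g(x)=(g_1(x_1),\dots,g_N(x_N))^\top$. The optimal consensus problem is
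\begin{equation}\label{eq:cons}
\min_{s\in\R}\ \sum_i f_i(s)\quad\text{subject to}\quad g_i(s)\le0\ \text{ for all } i.
\end{equation}
Dropping the requirement of agreement gives the sub-problem to which \cite[Theorem 1]{AZSM} refers:
\begin{equation}\label{eq:sub}
\min_{x\in\R^N}\ \sum_i f_i(x_i)\quad\text{subject to}\quad g(x)\le0 .
\end{equation}

\begin{assumption}\label{as:1}
(i) All $f_i$ and $g_i$ are convex and $C^1$. (ii) $\sum_i f_i(s)\to\infty$ as $|s|\to\infty$.
\end{assumption}

\begin{assumption}[Slater's condition]\label{as:2}
Some $c\in\R$ satisfies $g_i(c)\le0$ for all $i$, with strict inequality whenever $g_i$ is not affine.
\end{assumption}

The strictness is omitted in \cite{AZSM}; Example \ref{ex:slater} shows that it matters. Assumption \ref{as:1}(i) is in force throughout. The other assumptions are used only in Lemma \ref{lem:KKT}.

For gains $\alpha,\beta>0$, the problem that the protocol actually solves is
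\begin{equation}\label{eq:pen}
\min_{x\in\R^N}\ F(x):=\sum_i f_i(x_i)+\frac{\beta}{2\alpha}\sum_{\{i,j\}\in E}(x_i-x_j)^2
\quad\text{subject to}\quad g(x)\le0 .
\end{equation}
Its Lagrangian is $L(x,\lambda)=F(x)+\lambda^\top g(x)$, defined on the state space $\R^N\times[0,\infty)^N$. A state is a \emph{KKT point} of \eqref{eq:pen} if
\begin{equation}\label{eq:KKT}
\nabla_xL(x,\lambda)=0,\qquad g(x)\le0,\qquad \lambda_ig_i(x_i)=0\ \text{ for all } i.
\end{equation}
By convexity, $x$ then minimizes $L(\cdot,\lambda)$ and solves \eqref{eq:pen}. KKT points of \eqref{eq:sub} are defined in the same way, without the penalty term. The next lemma is routine and is proved for completeness.

\begin{lemma}\label{lem:KKT}
Under Assumptions \ref{as:1} and \ref{as:2}, problem \eqref{eq:pen} has a KKT point.
\end{lemma}

\begin{proof}
Choose $s_\pm$ with $\sum_if_i'(s_-)<0<\sum_if_i'(s_+)$, and put $d=\max_i|x_i-x_1|$. Bound the $f_i$ below by their tangents at $s_+$ if $x_1\ge0$, and at $s_-$ otherwise. Since $\mathcal G$ is connected, this gives $F(x)\ge\gamma(|x_1|+d^2)-C(1+d)$ for some constants $\gamma,C>0$. Hence $F$ is coercive and \eqref{eq:pen} has a solution $x^*$.

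Let $b_i=\partial_iF(x^*)$. If $b_i=0$, take $\lambda_i^*=0$. Otherwise every small move of $x_i^*$ in the direction $-b_i$ lowers $F$, and so violates the constraint. Thus $g_i(x_i^*)=0$, $b_ig_i'(x_i^*)\le0$, and $g_i$ is not constant. By Assumption \ref{as:2}, $g_i$ takes a negative value, so $g_i'(x_i^*)\ne0$. Take $\lambda_i^*=-b_i/g_i'(x_i^*)$.
\end{proof}

One degenerate configuration must be singled out. Given a KKT point $(x^*,\lambda^*)$ of \eqref{eq:pen}, put $a_i=g_i'(x_i^*)$. We call the point \emph{resonant} if all of the following hold:
\begin{enumerate}
\item[(a)] $a_i\lambda_i^*\ne0$ for every $i$;
\item[(b)] $|a_1|=\dots=|a_N|$;
\item[(c)] for every $i$, both $f_i$ and $g_i$ are affine on a neighborhood of $x_i^*$.
\end{enumerate}
A single strictly convex cost, or a single slack constraint, excludes resonance.

\section{Main Results}\label{sec:MR}

The protocol of \cite{AZSM} is
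\begin{equation}\label{eq:dyn}
\dot x_i=-\alpha\bigl(f_i'(x_i)+\lambda_ig_i'(x_i)\bigr)-\beta\sum_{j\in\mathcal N_i}(x_i-x_j),
\qquad
\dot\lambda_i=\begin{cases}g_i(x_i),&\lambda_i>0,\\ \max\{g_i(x_i),0\},&\lambda_i=0.\end{cases}
\end{equation}
A \emph{trajectory} is a locally absolutely continuous map from $[0,\infty)$ to the state space that satisfies \eqref{eq:dyn} almost everywhere.\footnote{Our results apply to every trajectory, so their proofs use neither existence nor uniqueness. A locally Lipschitz field projected on a closed convex set has a unique trajectory from each state if some $C^1$ function with compact sublevel sets has nonpositive derivative along the projected field \cite[Theorem 1]{HOBD}. By Lemma \ref{lem:W}, this covers the $C^2$ data of \cite{AZSM} whenever a KKT point exists.} The first equation says that $\dot x=-\alpha\nabla_xL$. The second implies
\begin{equation}\label{eq:proj}
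\dot\lambda_i\ge g_i(x_i),\qquad \lambda_i\dot\lambda_i=\lambda_ig_i(x_i),\qquad \dot\lambda_i^2=\dot\lambda_ig_i(x_i).
\end{equation}

Fix a KKT point $(x^*,\lambda^*)$ of \eqref{eq:pen}. Put $e=x-x^*$ and $p=\nabla_xL(x^*,\lambda)$, so that $p_i=a_i(\lambda_i-\lambda_i^*)$. By convexity, the continuous functions
\[
A=L(x^*,\lambda)-L(x,\lambda)+e^\top\nabla_xL(x,\lambda),\qquad B=L(x,\lambda^*)-L(x^*,\lambda^*)
\]
are nonnegative. Let $Z$ be the set of states where both vanish. We first show that trajectories are bounded and describe $Z$.

\begin{lemma}\label{lem:W}
Along any trajectory, $W=\frac1{2\alpha}\|e\|^2+\frac12\|\lambda-\lambda^*\|^2$ satisfies
\begin{equation}\label{eq:W}
\dot W\le-A-B-\sum_i\lambda_i^*\bigl(\dot\lambda_i-g_i(x_i)\bigr)\le0 .
\end{equation}
At every state in $Z$ we have $\nabla_xL=p$ and $e_1=\dots=e_N$, and the functions $f_i$ and $\lambda_i^*g_i$ are affine between $x_i^*$ and $x_i$.
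\end{lemma}

\begin{proof}
By \eqref{eq:proj} and $\lambda^{*\top}g(x^*)=0$,
\[
\dot W=-e^\top\nabla_xL+\lambda^\top g(x)-\lambda^{*\top}\dot\lambda
=-A-B+\lambda^\top g(x^*)-\lambda^{*\top}\bigl(\dot\lambda-g(x)\bigr).
\]
Since $g(x^*)\le0$ and $\dot\lambda\ge g(x)$, this gives \eqref{eq:W}.

If $A=0$, the tangent plane to $L(\cdot,\lambda)$ at $x$ also supports the graph at $x^*$, so the gradients at the two points agree. If $B=0$, then $L(\cdot,\lambda^*)$ is constant on the segment $[x^*,x]$, so each of its convex summands is affine there. For the summand $(x_i-x_j)^2$ this means $e_i=e_j$, and $\mathcal G$ is connected.
\end{proof}

Now fix a trajectory. It is bounded by \eqref{eq:W}, and so is its velocity by \eqref{eq:dyn}. For bounded measurable functions of time, write
\[
\varphi\approx\psi\quad\text{if}\quad\lim_{T\to\infty}\frac1T\int_0^T(\varphi-\psi)\,dt=0 .
\]
Call $\varphi$ \emph{negligible} if $|\varphi|\approx0$, or equivalently (by boundedness and Cauchy--Schwarz) if $\varphi^2\approx0$. Sums of negligible functions are negligible, and so are their products with bounded functions.

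\begin{lemma}\label{lem:avg}
Let $\varphi$ be a continuous function of the state, evaluated along the trajectory.
\begin{enumerate}
\item[\rm(R1)] If $\varphi$ is $C^1$, then $\dot\varphi\approx0$.
\item[\rm(R2)] If $\varphi$ vanishes on $Z$, then $\varphi$ is negligible.
\item[\rm(R3)] If $\varphi\approx0$ and $\varphi$ does not take both signs on $Z$, then $\varphi$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
(R1) holds because $\varphi$ stays bounded. For (R2), let $\varepsilon>0$. On the compact closure of the trajectory, $A+B$ is bounded away from zero where $|\varphi|\ge\varepsilon$. Hence $|\varphi|\le\varepsilon+C_\varepsilon(A+B)$ for some constant $C_\varepsilon$, while $\int_0^\infty(A+B)\,dt<\infty$ by \eqref{eq:W}. For (R3), apply (R2) to $|\varphi|-\varphi$ or to $|\varphi|+\varphi$.
\end{proof}

We can now prove the convergence theorem. Under Assumptions \ref{as:1} and \ref{as:2} a KKT point exists, so the theorem then asks only that it not be resonant.

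\begin{theorem}\label{thm:main}
If \eqref{eq:pen} has a non-resonant KKT point, then every trajectory of \eqref{eq:dyn} converges to a KKT point of \eqref{eq:pen}.
\end{theorem}

\begin{proof}
Take $(x^*,\lambda^*)$ to be the non-resonant point.

\emph{Step 1: the primal velocity is negligible.}
By Lemma \ref{lem:W} and (R2), all $\dot x_i+\alpha p_i$ and all $e_i-e_j$ are negligible. Applying (R1) to the product $p_ie_j$ therefore gives
\begin{equation}\label{eq:virial}
\alpha\,p_ip_j\approx a_i\dot\lambda_ie_i\qquad\text{for all } i,j.
\end{equation}
The right side does not depend on $j$, so $p_i^2\approx p_ip_j\approx p_j^2$. It thus suffices to find one $i$ for which $p_i$ or $e_i$ is negligible: then every $p_j$, and so every $\dot x_j$, is negligible.

If (a) fails at $i$, then $p_i=a_i\lambda_i$ has one sign and $\alpha p_i\approx-\dot x_i\approx0$. By (R3), $p_i$ is negligible.

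Suppose that (a) holds. For every $i$, the nonnegative function $\dot\lambda_i-g_i(x_i)$ is then integrable by \eqref{eq:W}. Also $g_i(x_i^*)=0$, so $g_i(x_i)=a_ie_i$ on $Z$ by Lemma \ref{lem:W}. Hence $\dot\lambda_i-a_ie_i$ is negligible, and \eqref{eq:virial} and (R1) give
\[
\alpha p_1^2\approx a_i^2e_1^2\qquad\text{and}\qquad e_i\approx0\qquad\text{for every } i.
\]
If (b) fails, subtracting two instances of the first relation gives $e_1^2\approx0$. If (c) fails at $i$, then $e_i$ does not take both signs on $Z$. Otherwise the $C^1$ functions $f_i$ and $g_i$ would be affine on both sides of $x_i^*$, and hence near it. By (R3), $e_i$ is negligible.

\emph{Step 2: the dual velocity is negligible.}
By \eqref{eq:proj},
\[
\frac{d}{dt}L(x,\lambda)=\|\dot\lambda\|^2-\frac1\alpha\|\dot x\|^2 .
\]
So (R1) and Step 1 give $\|\dot\lambda\|^2\approx0$.

\emph{Step 3: convergence.}
By Steps 1 and 2, there are times $t_n$ at which \eqref{eq:dyn} holds and $(\dot x(t_n),\dot\lambda(t_n))\to0$. Along a subsequence, $(x(t_n),\lambda(t_n))$ tends to a state $(\hat x,\hat\lambda)$. Passing to the limit in $\dot x=-\alpha\nabla_xL$ and in the first two relations of \eqref{eq:proj} shows that this state satisfies \eqref{eq:KKT}. Apply Lemma \ref{lem:W} with $W$ centered at $(\hat x,\hat\lambda)$. Then $W$ is nonincreasing and tends to zero along the subsequence, so $W(t)\to0$.
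\end{proof}

\begin{remark}\label{rem:strict}
If one $f_i$ is strictly convex, no case distinction is needed. Then $e=0$ on $Z$, and Step 1 reduces to (R1) for $e^\top p$:
\[
\alpha\|p\|^2\approx e^\top\dot p\approx0 .
\]
This form of the proof works unchanged for $x_i\in\R^m$ and any finite number of constraints per agent, provided a KKT point exists. With $N=1$ it gives the convergence assertion of \cite[Theorem 4.5]{CMC}.
\end{remark}

The hypothesis of Theorem \ref{thm:main} cannot be weakened.

\begin{proposition}\label{prop:sharp}
If \eqref{eq:pen} has no KKT point, then no trajectory converges. If it has a resonant KKT point, then there is a nonconstant periodic trajectory with positive multipliers.
\end{proposition}

\begin{proof}
Along a convergent trajectory, $\dot x_i$, $\dot\lambda_i$ and $\lambda_i\dot\lambda_i$ have time average zero. Averaging $\dot x=-\alpha\nabla_xL$ and the first two relations of \eqref{eq:proj} shows that the limit satisfies \eqref{eq:KKT}.

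At a resonant point, put $s(t)=\varepsilon\cos(\sqrt\alpha\,|a_1|t)$ and
\[
x_i=x_i^*+s,\qquad \lambda_i=\lambda_i^*-\frac{\dot s}{\alpha a_i}.
\]
For small $\varepsilon>0$, each $\lambda_i$ stays positive and each $x_i$ stays where $f_i$ and $g_i$ are affine. The differences $x_i-x_j$ are constant. Hence $-\alpha\,\partial_{x_i}L=-\alpha a_i(\lambda_i-\lambda_i^*)=\dot x_i$ and $\dot\lambda_i=a_is=g_i(x_i)$.
\end{proof}

It remains to relate the limit to problems \eqref{eq:cons} and \eqref{eq:sub}.

\begin{corollary}\label{cor:orig}
Let $(\hat x,\hat\lambda)$ be the limit of a trajectory in Theorem \ref{thm:main}.
\begin{enumerate}
\item[\rm(i)] We have $g_i(\hat x_i)\le0$ and $\hat\lambda_ig_i(\hat x_i)=0$ for all $i$, and $\sum_i\bigl(f_i'(\hat x_i)+\hat\lambda_ig_i'(\hat x_i)\bigr)=0$.
\item[\rm(ii)] The point $\hat x$ solves \eqref{eq:sub} if and only if \eqref{eq:sub} and \eqref{eq:pen} have a common solution.
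\item[\rm(iii)] The pair $(\hat x,\hat\lambda)$ is a KKT point of \eqref{eq:sub} if and only if \eqref{eq:sub} has a solution with equal coordinates. In that case $\hat x_1=\dots=\hat x_N$, and this common value solves \eqref{eq:cons}.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Use \eqref{eq:KKT}. The penalty terms cancel when the components of $\nabla_xL$ are added.

(ii) Necessity is clear, since $\hat x$ solves \eqref{eq:pen}. If $y$ is a common solution, then $F$ is constant on $[y,\hat x]$. As in Lemma \ref{lem:W}, $\hat x-y$ has equal coordinates. So $\hat x$ and $y$ have the same penalty, and hence the same cost in \eqref{eq:sub}.

(iii) A solution $y$ of \eqref{eq:sub} with equal coordinates has zero penalty, so it also solves \eqref{eq:pen}. By the proof of (ii), $\hat x$ has equal coordinates and solves \eqref{eq:sub}, so its common value solves \eqref{eq:cons}. The gradient of the penalty vanishes at $\hat x$, so $(\hat x,\hat\lambda)$ is a KKT point of \eqref{eq:sub}. Conversely, at a KKT point of both problems that gradient vanishes, which forces equal coordinates.
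\end{proof}

\begin{remark}
The relations in (i) are the ones that the proof of \cite[Theorem 1]{AZSM} sets out to verify. They do not imply optimality in \eqref{eq:sub}, which requires stationarity for each agent separately. Parts (ii) and (iii) give the conclusion of that theorem, read as a statement about $\hat x$ or about the pair. The condition in (iii) is used tacitly in the proof of \cite[Lemma 3]{AZSM}. In view of Proposition \ref{prop:sharp}, we have obtained the original conclusion, in either reading, on every instance where it is true.
\end{remark}

\section{Analytical Examples}\label{sec:EX}

Each example has two agents joined by an edge. Each satisfies all the printed hypotheses of \cite[Theorem 1]{AZSM}, including $C^2$ smoothness, and violates its conclusion.

\begin{example}[A different limit]
Let $f_1(s)=\frac12(s-1)^2$, $f_2(s)=\frac12(s+1)^2$ and $g_1(s)=g_2(s)=s-2$. The solution of \eqref{eq:sub} is $(1,-1)$, and that of \eqref{eq:cons} is $0$. The only KKT point of \eqref{eq:pen} is
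\[
x=\frac{\alpha}{\alpha+2\beta}\,(1,-1),\qquad\lambda=0 .
\]
By Theorem \ref{thm:main}, every trajectory converges to it. Thus no choice of positive gains solves either \eqref{eq:cons} or \eqref{eq:sub} exactly.
\end{example}

\begin{example}[Resonance]
This is a network version of the example in \cite[Section 7]{HOBD}. Let $f_i(s)=-s+\max\{s-1,0\}^3$ and $g_i(s)=s$ for $i=1,2$, and let $\alpha=1$. All three problems are solved at the origin, yet
\[
x_i(t)=\tfrac12\cos t,\qquad\lambda_i(t)=1+\tfrac12\sin t
\]
is a trajectory for every $\beta$. Replacing $g_2(s)$ by $2s$ leaves the feasible set unchanged but violates (b), and then every trajectory converges.
\end{example}

\begin{example}[No multiplier]\label{ex:slater}
Let $f_i(s)=(s-1)^2$ and $g_i(s)=s^2$ for $i=1,2$. The non-strict form of Assumption \ref{as:2} printed in \cite{AZSM} holds with $c=0$. The only feasible point is $x=0$, where $\partial_{x_i}L=-2$ for every $\lambda$. By Proposition \ref{prop:sharp}, no trajectory converges.
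\end{example}

\section{Conclusion}\label{sec:C}

We proved convergence of the protocol of \cite{AZSM} from one dissipation inequality and the time averages of a few derivatives. All trajectories converge exactly when the penalized problem has a non-resonant KKT point. Their limits solve the penalized problem, and they are primal-dual solutions of the local problems exactly when those problems share a minimizer. The examples show that the printed theorem fails without these qualifications.

\end{document}
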